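\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\PSR}{\mathrm{PSR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Consistency Threshold for Reliability-Driven Active Learning with the Bayesian Bradley--Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In comparative judgement, each pair can be chosen to maximise the expected reliability of the resulting scale. The knowledge gradient rule KG-SSR of Jayasinghe et al.\ does this for their Posterior Separation Reliability (PSR). We ask whether such a rule can prefer not to learn, and we show that it can. For every number of items $N\ge3$, with probability tending to one as the true score differences tend to zero, greedy KG-SSR splits the items into two groups and stops comparing across them for ever. This happens for the exact look-ahead and for its fast moment approximation. With positive probability, two items whose true scores are arbitrarily far apart can remain in the wrong order. We then locate the boundary of the failure. KG-SSR is the member $p=-2$ of a family of rules that maximise the expected power utility $Z^p/p$, where $Z=(1-\PSR)^{-1/2}$. Among the fast rules with $p\ge-2$, consistency holds if and only if $p\ge1$. In particular, maximising the expectation of $1/(1-\PSR)$ restores consistency and a Bernstein--von Mises limit, without random exploration or extra computation.
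\end{abstract}

\section{Introduction}

Comparative judgement (CJ) ranks items, such as essays, from a sequence of pairwise decisions, usually through the Bradley--Terry model~\cite{BT}. The quality of the scale is reported as a reliability coefficient, which compares the spread of the estimated scores with their errors. Since judgements are costly and reliability is the reported target, it is natural to select the pair that is expected to raise reliability the most.

Jayasinghe, Walton, Rahat, Gray and Wheadon~\cite{source} turn this idea into a knowledge gradient (KG) rule, KG-SSR. Its utility is their Posterior Separation Reliability (PSR). At the highest noise level in their experiments, it gives the best point rankings of all the rules tested. Their convergence theorem requires every pair to have a positive long-run frequency, so they add $\varepsilon$-greedy exploration to make it apply. They observe that the purely greedy rule also converges on their test problems, and they leave open whether it gathers enough information by itself.

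There is a specific reason for doubt. PSR has the spread of the posterior means in a denominator. An informative comparison may shrink that spread, and the resulting loss may outweigh the gain from the opposite outcome. A pair that has already been judged many times carries almost no such risk. This leads to our question: \emph{can a rule that maximises expected reliability permanently avoid the comparisons that it needs?}

Our contributions are as follows.
\begin{itemize}
\item We prove that greedy KG-SSR is inconsistent for every $N\ge3$ and every prior variance. When the true scores are close, with probability close to one some split of the items is crossed only a bounded number of times in an infinite run (Theorem~\ref{thm:stall}).
\item We find the threshold for this failure among power utilities of the ratio of spread to error. The fast rule fails for $-2\le p<1$ and is consistent for $p\ge1$ (Corollary~\ref{cor:threshold}).
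\item We show that fast KG-SSR is consistent when all true gaps are large. For non-zero true scores, we also identify the limiting pair frequencies of every fast run that keeps learning (Theorem~\ref{thm:learn}).
\end{itemize}

Section~\ref{sec:bg} reviews earlier work. Section~\ref{sec:method} defines the model and the rules. Section~\ref{sec:conv} contains the results and their proofs. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Background and Literature Review}\label{sec:bg}

\subsection{Reliability under Adaptive Pair Selection}
Bramley~\cite{Bramley} showed by simulation that adaptive pairing can inflate scale separation reliability. Hamilton and Tawn~\cite{HT} study the estimation bias behind this effect. That work concerns the influence of a selection rule on reported reliability. Our question concerns the reverse influence, which arises when reliability drives the selection, as in~\cite{source}.

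\subsection{Consistency of Knowledge Gradient Methods}
The KG rule for normal ranking and selection is consistent~\cite{FPD}. Bect, Bachoc and Ginsbourger~\cite{BBG} give a general consistency theory for one-step rules in Gaussian process models. It assumes that no observation increases the expected uncertainty, a requirement that goes back to DeGroot~\cite{DeGroot}. PSR does not meet this requirement.

Greedy rules based on information or variance are known to approach optimal designs~\cite{Wynn,Kujala,LZ,PVM}. The closest result is that of Li and Zhao~\cite{LZ}, which covers pairwise comparisons and needs no forced exploration. Their criteria are monotone functions of the inverse Fisher information at the current estimate, so they do not take account of the next movement of that estimate. Our positive results use the standard arguments of these two lines of work.

\subsection{Known Failures of Greedy Selection}
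A KG rule can fail with binary outcomes because one observation cannot change the final decision, so that its value is zero~\cite{Kaminski}. He, Liu and Sun~\cite{HLS} illustrate that a greedy ranking rule can keep selecting one pair, and they prove consistency for a randomised rule. Yarotsky~\cite{Yarotsky} constructs objective functions on which expected improvement is inconsistent, but such functions have prior probability zero~\cite{BBG}. Negative values of information are also familiar in decision theory outside expected utility~\cite{Wakker}.

These results do not decide our question. A negative value at one posterior does not show that a run reaches that posterior, or that it stays near it. We prove a failure that persists for ever, occurs for any tie-breaking rule, and has positive probability under the model's own prior. The main new ingredients are a network inequality (Lemma~\ref{lem:network}) and an induction on groups of heavily compared items (Lemma~\ref{lem:escape}).

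\section{Methodology}\label{sec:method}

\subsection{Bayesian Bradley--Terry Model}
The scores lie in $\cC=\{\theta\in\mathbb{R}^N:\one^\top\theta=0\}$, and all matrices act on $\cC$. For a pair $e=\{i,j\}$ with $i<j$, put $x_e=\one_i-\one_j$. Item $i$ wins with probability $\sigma(x_e^\top\theta)$, where $\sigma$ is the logistic function. The prior is $\mathcal N_\cC(0,\sigma_0^2I)$.

A \emph{history} is a finite record of pairs and outcomes. We write $K$ for its length and $n_e$ for the number of comparisons of $e$. The residual of $e$ at $\theta$ is
\[
r_e(\theta)=(\text{number of wins of $i$ over $j$})-n_e\,\sigma(x_e^\top\theta).
\]
The posterior has mode $\hat\theta$, mean $\mu$ and covariance $\Sigma$, and we put $V=\tr\Sigma$. The Hessian of its negative log density is
\[
H(\theta)=\sigma_0^{-2}I+\sum_e n_e\,\sigma'(x_e^\top\theta)\,x_ex_e^\top .
\]

\subsection{Posterior Separation Reliability}
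Let $Z=\|\mu\|/\sqrt V$ be the ratio of spread to error. The reliability measure of~\cite{source} is
\[
\PSR=1-V/\|\mu\|^2=1-Z^{-2}.
\]
Using the divisor $N-1$ for the variance of the means would multiply $Z^{-2}$ by a constant and would not affect pair selection. We consider the increasing utilities
\[
U_p(Z)=Z^p/p\quad(p\ne0),\qquad U_0(Z)=\log Z,
\]
with $U_p(0)=-\infty$ for $p\le0$. Thus $\PSR=1+2U_{-2}$ and $1/(1-\PSR)=2U_2$.

\subsection{Pair Selection Methods}
A look-ahead assigns probabilities to the two outcomes $y=\pm1$ of a candidate pair with contrast $x=x_e$. It also assigns updated values $\mu'=\mu+\Delta$, $V'$ and $Z'=\|\mu'\|/\sqrt{V'}$. The rule $\KG_p$ selects a pair that maximises $\E\,U_p(Z')$. We call $\E\,U_p(Z')-U_p(Z)$ the \emph{value} of the pair. KG-SSR is $\KG_{-2}$.

The \emph{exact} look-ahead uses the posterior predictive probabilities and the updated posteriors. The \emph{fast} look-ahead of~\cite[Section~3.4]{source} sets
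\[
s^2=x^\top\Sigma x+8/\pi,\qquad u=x^\top\mu/s,\qquad g=\Sigma x/s,\qquad \beta=\phi/\Phi,
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. It gives the outcome $y$ probability $\Phi(yu)$ and puts
\begin{equation}\label{eq:fast}
\Delta=y\beta(yu)\,g,\qquad V'=V-\beta(yu)\{\beta(yu)+yu\}\,\|g\|^2 .
\end{equation}
Both look-aheads satisfy
\begin{equation}\label{eq:mart}
\E\Delta=0,\qquad \E(V-V')=\E\|\Delta\|^2 .
\end{equation}
For the fast one, $\E\Delta\Delta^\top=b(u)gg^\top$ with $b(u)=\phi(u)^2/\{\Phi(u)\Phi(-u)\}$. Also $0<\beta(u)\{\beta(u)+u\}<1$ and $\|g\|^2<V$. Hence the fast look-ahead has $0<V'<V$ for both outcomes whenever $\Sigma x\ne0$.

\subsection{Stalling}
A \emph{cut} is a non-empty proper subset $A$ of the items. Let $n(A)$ count the comparisons between $A$ and its complement. An infinite run \emph{stalls} if $n(A)$ stays bounded for some cut.

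We measure progress by $v=\tr H(0)^{-1}$. It depends only on the counts, and it decreases along a run to a limit $v_\infty$. Put $c_A=\one_A-(|A|/N)\one$, so that $\|c_A\|^2\ge1/2$. The Rayleigh quotient of $H(0)$ at $c_A$ gives
\begin{equation}\label{eq:cut}
1/v\le\sigma_0^{-2}+n(A)/2 .
\end{equation}
Conversely, suppose that $n(A)>M$ for every cut. Then the pairs with $n_e>M/N^2$ form a connected graph, so
\begin{equation}\label{eq:conn}
v\le C_N/M
\end{equation}
for a constant $C_N$. A run therefore stalls if and only if $v_\infty>0$.

Given a partition of the items into blocks, $\cD\subseteq\cC$ denotes the space of centred vectors that are constant on each block. The orthogonal projection onto $\cD$ is $P$.

\section{Convergence of Greedy Pair Selection}\label{sec:conv}

The idea of the negative result is as follows. When the truth is near zero, chance can make $\mu$ small and nearly parallel to $c_A$ for some group $A$. The rule then performs greedy descent on a criterion that rewards uncertainty in the direction $c_A$. This descent cannot keep sampling all groups at comparable rates. Either learning stops, or two groups are compared so heavily that they merge. The number of groups cannot fall indefinitely, so each scale of precision carries a fixed risk of a stall. A weak signal exposes the run to many such scales.

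\subsection{Assumptions}
\begin{enumerate}
\item \textbf{Fixed items and prior.} The number $N\ge3$ and the variance $\sigma_0^2\in(0,\infty)$ are fixed. A fixed variance is also used in the convergence theory of~\cite{source}.
\item \textbf{Correct model.} Given the past and the selected pair, each outcome follows the Bradley--Terry law at $\theta^*\in\cC$. The law of the run is $\Pb_{\theta^*}$.
\item \textbf{Greedy selection.} After a fixed finite initial design, possibly empty, every pair is selected by $\KG_p$ using the exact current posterior moments. Ties are broken by any fixed function of the history.
\end{enumerate}
We realise a run by giving each pair its own independent sequence of outcomes. The centred sum of the first $m$ outcomes of $e$ is written $X_e(m)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Foundation Lemmas}

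The first lemma is a standard Laplace approximation for log-concave posteriors, in a form that permits very unequal counts. Lemmas~\ref{lem:normal} and~\ref{lem:limit} also hold for $N=2$.

\begin{lemma}[\textbf{Normal approximation}]\label{lem:normal}
Take any sequence of histories with $v\to0$, and vectors $\theta^\circ\to\theta^\infty$ in $\cC$, such that
\[
\delta:=\max_e\frac{|r_e(\theta^\circ)|}{n_e+1/v}\to0 .
\]
Then eventually $\|\hat\theta-\theta^\circ\|\le C(\delta+v)$, where $C$ depends only on $N$, $\sigma_0$ and $\theta^\infty$. The posterior law of $H(\theta^\infty)^{1/2}(\theta-\hat\theta)$ tends to $\mathcal N_\cC(0,I)$ in total variation and with all moments. In particular,
\[
\mu=\hat\theta+o(\sqrt v),\qquad \Sigma=H(\theta^\infty)^{-1}+o(v),
\]
and the third central moments are $o(v^{3/2})$.
\end{lemma}

\begin{proof}
Suppose that $z=\hat\theta-\theta^\circ$ is non-zero. Let $\omega$ be the largest gap between its consecutive ordered coordinates, and let $A$ be the set of items above that gap. Then $\|z\|\le N^{3/2}\omega$ and $\one_A^\top z\ge0$. The mode satisfies
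\[
\sigma_0^{-2}\hat\theta+\sum_en_e\{\sigma(x_e^\top\hat\theta)-\sigma(x_e^\top\theta^\circ)\}x_e=\sum_er_e(\theta^\circ)x_e .
\]
Take the inner product with $\one_A$. Only pairs across the cut contribute to the sums, and each contributes at least $c\,n_e\min(\omega,1)$ on the left. Hence
\[
c\,n(A)\min(\omega,1)\le\delta\{n(A)+N^2/v\}+C .
\]
By~\eqref{eq:cut}, eventually $n(A)\ge1/v$. The bound on $z$ follows, and so $\hat\theta\to\theta^\infty$.

Since $|(\log\sigma')'|\le1$, we have
\[
e^{-\sqrt2\|\theta-\theta^\infty\|}H(\theta^\infty)\preceq H(\theta)\preceq e^{\sqrt2\|\theta-\theta^\infty\|}H(\theta^\infty).
\]
In particular, $\tr H(\theta^\infty)^{-1}$ has the same order as $v$. Let $W$ be the negative log density of $\zeta=H(\theta^\infty)^{1/2}(\theta-\hat\theta)$, shifted so that $W(0)=0$. Its gradient vanishes at $0$ and its Hessian tends to $I$ locally uniformly. Thus $W(\zeta)\to\|\zeta\|^2/2$ locally uniformly. By convexity, eventually $W(\zeta)\ge\|\zeta\|/4$ for $\|\zeta\|\ge1$. Dominated convergence completes the proof.
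\end{proof}

\begin{lemma}[\textbf{Limit of the posterior}]\label{lem:limit}
For any selection rule and any $\theta^*$, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item If the run does not stall, then Lemma~\ref{lem:normal} applies with $\theta^\circ=\theta^*$. In particular, $\mu\to\theta^*$ and $\Sigma\to0$.
\item If the run stalls, take as blocks the components of the graph of infinitely sampled pairs. Then the posterior converges, with its first two moments, to a law with a positive density on $\theta^*+\cD$. In particular, $\mu_\infty-\theta^*\in\cD$ and $\Sigma_\infty$ has range $\cD\ne\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the strong law, $r_e(\theta^*)=o(n_e)$ for each infinitely sampled pair. The other residuals are bounded. This proves (i).

For (ii), the prior makes $P\theta$ and the centred score vectors of the separate blocks independent. First condition only on the infinitely sampled pairs. This preserves independence and leaves the law of $P\theta$ unchanged. By (i), applied within each block, this posterior converges with its second moments to $(I-P)\theta^*+\mathcal N_\cD(0,\sigma_0^2I)$. The remaining comparisons multiply the density by a factor that is eventually fixed, and is bounded, continuous and positive.
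\end{proof}

\begin{lemma}[\textbf{Value of a comparison near the origin}]\label{lem:value}
In the setting of Lemma~\ref{lem:normal}, suppose that $\theta^\infty=0$ and that $Z$ is bounded away from zero and infinity. For either look-ahead, the value of a pair with contrast $x$ is
\begin{equation}\label{eq:value}
\frac{Z^p}{8\|\mu\|^2}\left\{(1+Z^2)\|\Sigma x\|^2-(2-p)\frac{(\mu^\top\Sigma x)^2}{\|\mu\|^2}+o(v^2)\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Here $V\sim v$, and $\|\mu\|$ has the same order as $\sqrt v$. We first check that for both outcomes
\begin{equation}\label{eq:incr}
\Delta=\tfrac12y\Sigma x+o(v),\qquad V'-V=o(v^{3/2}).
\end{equation}
For the fast look-ahead this follows from~\eqref{eq:fast}, because $u\to0$, $s^2\to8/\pi$ and $\beta(0)^2=2/\pi$. For the exact look-ahead, the new likelihood factor is $\ell=\frac12+\frac14yx^\top\theta+O(\|\theta\|^3)$. With moments taken under the current posterior,
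\[
\Delta=\frac{\Cov(\theta,\ell)}{\E\ell},\qquad V'-V=\frac{\Cov(\|\theta-\mu\|^2,\ell)}{\E\ell}-\|\Delta\|^2 .
\]
Lemma~\ref{lem:normal} gives $\E\|\theta\|^m=O(v^{m/2})$ for each $m$, and third central moments of size $o(v^{3/2})$. This proves~\eqref{eq:incr}.

Regard $U_p$ as a function of $(\mu,V)$. Then
\[
\partial_VU_p=-\frac{Z^p}{2V},\qquad \nabla_\mu^2U_p=\frac{Z^p}{\|\mu\|^2}\left\{I-(2-p)\frac{\mu\mu^\top}{\|\mu\|^2}\right\}.
\]
The point $(\mu/\sqrt v,V/v)$ stays in a compact set on which $U_p$ is smooth. Its two components move by $O(\sqrt v)$ and $o(\sqrt v)$. Taylor's formula and~\eqref{eq:mart} therefore show that the value is
\[
\tfrac12\E(\Delta^\top\nabla_\mu^2U_p\,\Delta)+\frac{Z^p}{2V}\E\|\Delta\|^2+o(v).
\]
Substituting~\eqref{eq:incr} gives~\eqref{eq:value}.
\end{proof}

\noindent\textbf{Remark.} The leading term in~\eqref{eq:value} can be negative only when $Z^2<1-p$. For KG-SSR, this is the region $\PSR<2/3$.

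\medskip
The next lemma controls the leading term when $Z$ is small and $\mu$ separates one block from the rest. Its proof uses the algebra of the classical star--mesh transformation of electrical networks.

\begin{lemma}[\textbf{A network inequality}]\label{lem:network}
Partition the $N\ge3$ items into at least two blocks. Give weights $w_e\ge0$, with sum $t$, to the pairs between blocks. Suppose that $L=P(\sum w_ex_ex_e^\top)P$ is positive definite on $\cD$, and let $S$ be its pseudo-inverse. Fix a block $A$ and $1<\kappa\le4$. Put $a=c_A/\|c_A\|$ and
\[
Q(z)=\|z\|^2-\kappa(a^\top z)^2,\qquad F_e=Q(Sx_e),\qquad \Psi=\tr S-\kappa\,a^\top Sa .
\]
Let $F^*$ be the maximum of $F_e$ over all pairs, including those within blocks. Then
\[
tF^*-\Psi\ge\frac{\kappa-1}{2t}.
\]
\end{lemma}

\begin{proof}
We first show that $F^*\ge0$. A pair within a block has $Sx_e=0$, so we may assume that all blocks are singletons and that $A=\{1\}$. Put $\psi=Sc_A$, so that $L\psi=c_A$. Let $k$ minimise $\psi_k$. Then $k\ne1$, since $(L\psi)_1>0$. Hence
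\[
\sum_jw_{jk}(\psi_j-\psi_k)=1/N .
\]
With $d_k=\sum_jw_{jk}$, some $j\ne k$ therefore has $0\le\psi_j-\psi_k\le1/(Nd_k)$.

Put $x=\one_j-\one_k$, $z=Sx$ and $\rho=x^\top z$. By Cauchy--Schwarz,
\[
1=(x^\top c_{\{k\}})^2\le(x^\top Sx)(c_{\{k\}}^\top Lc_{\{k\}})=\rho d_k .
\]
Thus $z_1=c_A^\top z=\psi_j-\psi_k$ lies in $[0,\rho/N]$, and
\[
(a^\top z)^2=\frac{N}{N-1}z_1^2\le\frac{\rho^2}{6}.
\]
If $j\ne1$, then $a\perp x$, and $\|z\|^2\ge(a^\top z)^2+\rho^2/2\ge4(a^\top z)^2$. If $j=1$, then $|z_k|\ge\rho(N-1)/N$, and
\[
\|z\|^2\ge\frac{N}{N-1}z_k^2\ge\frac{2\rho^2}{3}\ge4(a^\top z)^2 .
\]
In both cases $Q(z)\ge0$, so $F^*\ge0$.

Return to a general partition. Let $\partial A$ be the set of pairs leaving $A$, and let $d\in(0,t]$ be their total weight. Orient these pairs out of $A$ and put $z_e=Sx_e$. Then $\sum_{\partial A}w_ez_e=SLc_A=c_A$. Since $Q$ is a quadratic form,
\[
\sum_{e\in\partial A}w_eQ(z_e)=d\,Q(c_A/d)+\frac1{2d}\sum_{e,f\in\partial A}w_ew_f\,Q(z_e-z_f).
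\]
The matrix $S$ annihilates contrasts within $A$. So $z_e-z_f$ is either zero or $\pm Sx_{e'}$, where $e'$ joins the two endpoints outside $A$. Hence $Q(z_e-z_f)\le F^*$, and
\[
\sum_{e\in\partial A}w_eF_e\le-\frac{(\kappa-1)\|c_A\|^2}{d}+\frac{dF^*}{2}.
\]
Finally, $SLS=S$ gives $\sum_ew_eF_e=\Psi$. Therefore
\[
tF^*-\Psi\ge\sum_{e\in\partial A}w_e(F^*-F_e)\ge\frac{dF^*}2+\frac{(\kappa-1)\|c_A\|^2}{d}\ge\frac{\kappa-1}{2t}.\qedhere
\]
\end{proof}

\noindent\textbf{Definition.} Consider histories $h_k$ and true scores $\theta_k$, and write $v_k=v(h_k)$. The sequence $(h_k,\theta_k)$ is \emph{quiet} if $v_k\to0$, $\|\theta_k\|^2=o(v_k)$, and every pair is of one of two kinds:
\begin{itemize}
\item \emph{light}: $v_kn_e$ and $\sqrt{v_k}\,r_e(\theta_k)$ are bounded;
\item \emph{heavy}: $v_kn_e\to\infty$ and $\sqrt{v_k}\,r_e(\theta_k)=o(v_kn_e)$.
\end{itemize}
Its \emph{blocks} are the components of the graph of heavy pairs. There are at least two blocks, because $\tr(v_kH(0))^{-1}=1$. The sequence \emph{escapes} if
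\[
\Pb_{\theta_k}(v_\infty\ge v_k/R\mid h_k)\to0\qquad\text{for every fixed }R>0 .
\]
Conditioning on $h_k$ means that the run is continued from that history.

\begin{lemma}[\textbf{No escape}]\label{lem:escape}
Let $-2\le p<1$. Under $\KG_p$ with either look-ahead, no quiet sequence escapes.
\end{lemma}

\begin{proof}
Suppose otherwise, and take an escaping quiet sequence with the fewest blocks. Fix one block $A$, and use the notation of Lemma~\ref{lem:network} with $\kappa=2-p$. Along a continuation of $h_k$, put
\[
w_e=v_kn_e/4,\qquad t=\sum_{e\text{ between blocks}}w_e,\qquad \bar v=v/v_k\le1 .
\]
The quantities $S$, $F_e$ and $\Psi$ use only the weights between blocks. Initially $t\le C$. By~\eqref{eq:cut}, for large $k$ we always have
\begin{equation}\label{eq:vbar}
\bar v\ge1/(1+2t).
\end{equation}
Fix $\Lambda\ge1$. We shall choose a large $T=T(\Lambda)\ge\Lambda$, and then let $k\to\infty$. The constants $c$ and $C$ do not depend on $\Lambda$ or $T$, although the rates of the $o(1)$ terms may. Put
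\[
\epsilon=T^{-2/3},\qquad \theta^\circ=\theta_k+\epsilon\sqrt{v_k}\,a .
\]

\emph{Step 1: an event of positive probability.} Let $X_e(m)$ refer to the outcomes after $h_k$, and write $\bar m=v_km/4$. Let $E_k$ be the event that
\begin{align*}
|\sqrt{v_k}X_e(m)-\epsilon\,\bar m\,x_e^\top a|&\le1&&\text{for $e$ between blocks and $\bar m\le T+1$},\\
|\sqrt{v_k}X_e(m)|&\le1+\bar m/T&&\text{for $e$ within a block and all $m$}.
\end{align*}
By Donsker's theorem, each process $\sqrt{v_k}X_e$, with time $\bar m$, converges on bounded intervals to standard Brownian motion. Brownian motion satisfies the strict form of either constraint with positive probability. Kolmogorov's inequality on dyadic intervals bounds the probability of violating the second constraint after time $\bar m_0$ by $CT^2/\bar m_0$, uniformly in $k$. Taking $\bar m_0$ large and using independence across pairs gives $\liminf_k\Pb(E_k)>0$.

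\emph{Step 2: the posterior on this event.} Call a continuation \emph{admissible} if it occurs on $E_k$ and has $t\le T+1$. The following estimates are uniform over admissible continuations, because Lemmas~\ref{lem:normal} and~\ref{lem:value} apply to arbitrary sequences.

The heavy pairs contribute to $v_kH(0)$ a matrix that vanishes on $\cD$ and whose smallest eigenvalue on $\cC\cap\cD^\perp$ diverges. The other pairs within blocks also contribute zero on $\cD$. The pairs between blocks contribute a bounded matrix. Moreover $v_kH(0)\succeq I$, so $L\succeq(1-o(1))I$ on $\cD$. Block inversion gives
\begin{equation}\label{eq:S}
H(0)^{-1}/v_k=S+o(1),\qquad \bar v=\tr S+o(1).
\end{equation}
By quietness and the definition of $E_k$, for large $k$,
\begin{equation}\label{eq:res}
\begin{aligned}
|\sqrt{v_k}\,r_e(\theta_k)-\epsilon w_ex_e^\top a|&\le C&&\text{between blocks},\\
|\sqrt{v_k}\,r_e(\theta_k)|&\le C+2w_e/T&&\text{within blocks}.
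\end{aligned}
\end{equation}
Replacing $\theta_k$ by $\theta^\circ$ leaves the residuals within blocks unchanged. Between blocks, it subtracts $\epsilon w_ex_e^\top a+o(1)$ from $\sqrt{v_k}\,r_e$. The discrepancy in Lemma~\ref{lem:normal} thus satisfies
\[
\delta\le C\sqrt{v_k}(\bar v+1/T)\le C\sqrt{v_k}\,\bar v,
\]
where we used~\eqref{eq:vbar}. That lemma now gives
\begin{equation}\label{eq:mu}
\|\mu/\sqrt{v_k}-\epsilon a\|\le C\bar v+o(1),\qquad \Sigma/v_k=S+o(1).
\end{equation}

\emph{Step 3: sampling becomes unbalanced.} We claim that, for $T$ large and then $k$ large, on $E_k$ the weight $t$ cannot reach $T$ while $t\bar v\le\Lambda$ throughout.

Suppose that it does. While $T^{3/4}\le t\le T$, equations~\eqref{eq:vbar} and~\eqref{eq:mu} give
\[
\left\|\frac{\mu}{\|\mu\|}-a\right\|\le C\Lambda T^{-1/12},\qquad c\,\epsilon^2\le Z^2\le CT^{-1/3},\qquad \|S\|\le C\Lambda/t .
\]
Lemma~\ref{lem:value} applies. The expression in braces in~\eqref{eq:value}, divided by $v_k^2$, differs from $F_e$ by at most $C\Lambda^3T^{-1/12}t^{-2}+o(1)$. The factor before the braces is positive and common to all pairs. For large $T$ and then large $k$, the selected pair therefore has $F_e\ge F^*-(\kappa-1)/(4t^2)$. By Lemma~\ref{lem:network},
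\begin{equation}\label{eq:drift}
tF_e-\Psi\ge\frac{\kappa-1}{4t}.
\end{equation}

A comparison within a block changes neither $t$ nor $\Psi$. A comparison between blocks raises $t$ by $\eta=v_k/4$ and changes $S$ by $-\eta Sx_ex_e^\top S+O(\eta^2)$. It therefore changes $t\Psi$ by
\[
-\eta(tF_e-\Psi)+O(T\eta^2).
\]
Summing and using~\eqref{eq:drift}, we find that $t\Psi$ falls by at least $(\kappa-1)(\log T)/16-o(1)$ as $t$ passes from $T^{3/4}$ to $T$. However, $-3\tr S\le\Psi\le\tr S$, so by~\eqref{eq:S} it can fall by at most $4\Lambda+o(1)$. Requiring also $\log T\ge65\Lambda/(\kappa-1)$ proves the claim.

\emph{Step 4: two blocks merge.} If $t<T$ for ever, then $v_\infty\ge v_k/(1+2T)$. This has probability $o(1)$, since the sequence escapes. Stop the run when first $t\bar v>\Lambda$. By Steps 1 and 3, the admissible stopped histories have total probability bounded away from zero as $k\to\infty$.

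Each such history $h'$ has $v':=v(h')\ge v_k/(2T+3)$. Apply the escape property with $R=\Lambda(2T+3)$ and average over these histories. For large $k$, one of them must satisfy
\[
\Pb_{\theta_k}(v_\infty\ge v'/\Lambda\mid h')\le1/\Lambda .
\]
Choose such an $h'$ for each $\Lambda=1,2,\dots$. Take $k=k(\Lambda)$ so large that $v'\le1/\Lambda$, $\|\theta_k\|^2\le v'/\Lambda$, and $v'n_e\ge\Lambda$ for every pair that was heavy. The new sequence $(h',\theta_{k(\Lambda)})$ escapes.

Put $w'_e=v'n_e/4=\bar vw_e$ at $h'$. Between the old blocks we have $\epsilon w_e\le\sqrt{w_e}$. Hence~\eqref{eq:vbar} and~\eqref{eq:res} give, for every pair,
\[
|\sqrt{v'}\,r_e(\theta_k)|\le C\left(1+\sqrt{w'_e}+w'_e/\sqrt T\right).
\]
Pass to a subsequence on which every $w'_e$ converges in $[0,\infty]$. Since $T(\Lambda)\to\infty$, this subsequence is quiet. All the old heavy pairs remain heavy. The weights $w'_e$ between the old blocks sum to $t\bar v>\Lambda$, so one of those pairs has become heavy too. We have obtained an escaping quiet sequence with fewer blocks, which is a contradiction.
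\end{proof}

\subsection{Main Theorems}

\begin{theorem}[\textbf{Stalling under a weak signal}]\label{thm:stall}
Under Assumptions 1--3, let $-2\le p<1$ and use either look-ahead. For every $\alpha>0$ there are $M<\infty$ and $r>0$ such that
\[
\Pb_{\theta^*}\bigl(\text{some cut is crossed at most $M$ times in the whole run}\bigr)\ge1-\alpha
\]
whenever $\|\theta^*\|\le r$. In particular, the run stalls almost surely when $\theta^*=0$, and its probability of stalling tends to one as $\theta^*\to0$.
\end{theorem}

\begin{proof}
Fix $\Gamma>0$. Call a history \emph{typical} if
\[
\sqrt v\,|r_e(\theta^*)|\le\Gamma(1+vn_e)^{2/3}\qquad\text{for every }e .
\]
There is $R=R(\Gamma)\ge2$ with the following property. For every $\theta^*$ and every typical history $h$ with $v(h)\le1/R$ and $\|\theta^*\|^2\le v(h)/R$,
\begin{equation}\label{eq:trap}
\Pb_{\theta^*}(v_\infty\ge v(h)/R\mid h)\ge1/R .
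\end{equation}
Otherwise, take a counterexample for each integer $R\ge2$, and pass to a subsequence on which every $vn_e$ converges in $[0,\infty]$. This sequence is quiet and escapes, contrary to Lemma~\ref{lem:escape}.

Let $\ell_0$ be the smaller of $1$ and the value of $v$ at the empty history. For $j\ge1$, put $\ell_j=(4R)^{-j}\ell_0$, and let $\tau_j$ be the first time at which $v\le\ell_j$. One comparison adds $x_ex_e^\top/4\preceq(v/2)H(0)$ to $H(0)$, so it raises $1/v$ by at most $1/2$. Hence $\ell_j/2\le v\le\ell_j$ at time $\tau_j$.

Kolmogorov's inequality on the ranges $\ell_jm\le2^i$, for $i\ge0$, gives
\[
\Pb_{\theta^*}\Bigl(\sqrt{\ell_j}\,|X_e(m)|>\Gamma(1+\ell_jm/2)^{2/3}\text{ for some }e,m\Bigr)\le\frac C{\Gamma^2}\sum_{i\ge0}2^{-i/3}\le\frac{C'}{\Gamma^2},
\]
where $C'$ depends only on $N$. This bounds the probability that $\tau_j$ is finite and its history is not typical. By Markov's inequality, the probability that this occurs for at least $J$ of the indices $j\le2J$ is at most $2C'/\Gamma^2$.

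Now suppose that $\|\theta^*\|^2\le\ell_{2J}/(2R)$. At each typical $\tau_j$ with $j\le2J$, inequality~\eqref{eq:trap} applies. Since $\ell_j/(2R)>\ell_{j+1}$, it gives $\tau_{j+1}=\infty$ with conditional probability at least $1/R$. Conditioning successively at the typical times yields
\[
\Pb_{\theta^*}(\tau_{2J+1}<\infty)\le2C'/\Gamma^2+(1-1/R)^J .
\]
Choose $\Gamma$, and then $J$, so that the right side is at most $\alpha$. Outside this event $v_\infty\ge\ell_{2J+1}$. By~\eqref{eq:conn}, some cut is then crossed at most $M=2C_N/\ell_{2J+1}$ times.
\end{proof}

To describe the runs that keep learning, put
\[
I_e=\sigma'(x_e^\top\theta^*),\qquad J_e=\frac\pi8\,b\Bigl(\sqrt{\pi/8}\;x_e^\top\theta^*\Bigr).
\]
These are the Fisher informations of the logistic model and of its probit approximation. Let $\xi$ be the probability vector on pairs that minimises $\tr(\sum_e\xi_eJ_ex_ex_e^\top)^{-1}$. This is the A-optimal design for the probit approximation. It is unique, because the trace of the inverse is strictly convex and the matrices $x_ex_e^\top$ are linearly independent.

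\begin{theorem}[\textbf{Learning without exploration}]\label{thm:learn}
Under Assumptions 1--3, use the fast look-ahead.
\begin{enumerate}[label=(\roman*)]
\item If $p\ge1$, then for every $\theta^*$ the run almost surely does not stall.
\item There is $D_0=D_0(N,\sigma_0)$ such that KG-SSR almost surely does not stall when $\min_{i\ne j}|\theta_i^*-\theta_j^*|\ge D_0$.
\item Let $\theta^*\ne0$ and let $p$ be arbitrary. On almost every run that does not stall,
\[
\frac{n_e}K\to q_e:=\frac{\xi_eJ_e/I_e}{\sum_f\xi_fJ_f/I_f}.
\]
The matrix $\bar I=\sum_eq_eI_ex_ex_e^\top$ is positive definite, and the posterior law of $\sqrt K(\theta-\hat\theta)$ tends to $\mathcal N_\cC(0,\bar I^{-1})$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the run stalls, and take the limit in Lemma~\ref{lem:limit}(ii). It has $V>0$, and the values of all pairs are continuous there. A pair within a block has $\Sigma_\infty x=0$, so its value tends to zero. A pair between blocks has $\Sigma_\infty x\ne0$. At the limit, such a pair has $V'<V$ for both outcomes and $\mu'\ne0$ for at least one. Jensen's inequality gives
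\[
\E Z'^p>V^{-p/2}\,\E\|\mu'\|^p\ge V^{-p/2}\|\mu\|^p=Z^p .
\]
So eventually the rule selects only pairs between blocks. This contradicts the definition of the blocks.

(ii) The Brascamp--Lieb inequality~\cite{BL} states that a density whose negative logarithm has Hessian at least $\sigma_0^{-2}I$ has covariance at most $\sigma_0^2I$. Thus $\Sigma\preceq\sigma_0^2I$ along the run and in the limit. Consequently $g$ is bounded, and $x^\top g/s=x^\top\Sigma x/s^2$ is bounded away from one.

Since $\beta(u)=\max(-u,0)+O(1)$, every point of the segment from $\mu$ to $\mu'$ has the form
\[
(I-\lambda\,gx^\top/s)\mu+O(1),\qquad 0\le\lambda\le1 .
\]
This matrix and its inverse are uniformly bounded. For large $\|\mu\|$, all points of the segment therefore have norms between $c\|\mu\|$ and $C\|\mu\|$. By~\eqref{eq:mart} and Taylor's formula, the expected gain in PSR is
\[
\E\frac{V-V'}{\|\mu'\|^2}-V\,\E\left(\frac1{\|\mu'\|^2}-\frac1{\|\mu\|^2}\right)\ge\left(\frac c{\|\mu\|^2}-\frac C{\|\mu\|^4}\right)\E\|\Delta\|^2 .
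\]
This is positive if $\|\mu\|$ exceeds a constant and $\Sigma x\ne0$.

In a stalled run, some pair is sampled infinitely often. Lemma~\ref{lem:limit}(ii) then gives $\|\mu_\infty\|\ge D_0/\sqrt2$. For large $D_0$, pairs between blocks have positive limiting values, and we reach the same contradiction as in (i).

(iii) We use the usual argument for sequential optimal design; compare~\cite{Wynn,LZ}. Write $H=H(\theta^*)$ and $v_*=\tr H^{-1}$, which has the same order as $v$. By Lemma~\ref{lem:limit}(i), $\mu\to\theta^*\ne0$ and $\Sigma=H^{-1}+o(v)$. Equation~\eqref{eq:fast} gives
\[
\frac{Z'}Z=1+\frac{\mu^\top\Delta}{\|\mu\|^2}+\frac{V-V'}{2V}+O(v^2),
\]
where both first-order terms are $O(v)$. The value of $e$ is therefore
\begin{equation}\label{eq:late}
\frac{Z^p}{2V}\bigl\{J_e\|H^{-1}x_e\|^2+o(v^2)\bigr\}.
\end{equation}
Put $B=\sum_e\xi_eJ_ex_ex_e^\top$. By Cauchy--Schwarz,
\[
\max_eJ_e\|H^{-1}x_e\|^2\ge\tr(BH^{-2})\ge v_*^2/\tr B^{-1}.
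\]
A comparison of $e$ lowers $v_*$ by $(1-o(1))I_e\|H^{-1}x_e\|^2$. The selected pair thus raises $1/v_*$ by at least $(1-o(1))I_e/(J_e\tr B^{-1})$. With $m_K=\sum_en_eI_e/J_e$, summation gives
\[
\limsup_{K\to\infty}m_Kv_*\le\tr B^{-1}.
\]
The probability vector $\xi^K_e=n_eI_e/(J_em_K)$ satisfies $H/m_K=\sum_e\xi_e^KJ_ex_ex_e^\top+o(1)$. Each of its limit points is therefore optimal, and so equals $\xi$. This gives the stated frequencies. Finally, $H/K\to\bar I$, which is a positive multiple of $B$, and Lemma~\ref{lem:normal} gives the normal limit.
\end{proof}

\subsection{Corollaries}

Call a rule \emph{consistent at $\theta^*$} if the posterior converges to the point mass at $\theta^*$, $\Pb_{\theta^*}$-almost surely.

\begin{corollary}[\textbf{Sharp threshold}]\label{cor:threshold}
For $p\ge-2$ and the fast look-ahead, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
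\item $p\ge1$;
\item $\KG_p$ is consistent at every $\theta^*$;
\item $\KG_p$ is consistent at prior-almost every $\theta^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:limit}, consistency is equivalent to almost surely not stalling. Theorem~\ref{thm:learn}(i) shows that (a) implies (b), which implies (c). If $p<1$, Theorem~\ref{thm:stall} gives inconsistency on a ball, and every ball has positive prior mass.
\end{proof}

\begin{corollary}[\textbf{Permanent ranking errors of any size}]\label{cor:rank}
Let $-2\le p<1$ and use either look-ahead. For every $D>0$ there are a vector $\theta^*$ with distinct coordinates and items $i,j$ such that
\[
\theta_i^*-\theta_j^*\ge D,\qquad \Pb_{\theta^*}\Bigl(\lim_{K\to\infty}(\mu_i-\mu_j)<0\Bigr)>0 .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stall}, choose $\theta$ with distinct coordinates under which the run stalls with positive probability. In a stalled run some block contains two items, and their limiting means differ by Lemma~\ref{lem:limit}(ii). Hence some two items in different blocks have different limiting means. So there are a fixed cut $A$, items $i\in A$ and $j\notin A$, and a time $K_0$, for which the following event has positive probability: no comparison crosses $A$ after $K_0$, and $\lim(\mu_i-\mu_j)<0$.

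Put $\theta^*=\theta+\lambda c_A$. This changes the outcome probabilities only across $A$. On the event just described, the likelihood ratio of $\theta^*$ to $\theta$ is a product of at most $K_0$ positive factors. The event therefore has positive probability under $\theta^*$. Now take $\lambda$ large.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Role of the Number of Items}
One might expect the failure to disappear with many items. Suppose that $\Sigma$ is a multiple of the identity. Averaged over pairs, the squared cosine between $\mu$ and $\Sigma x_e$ is then $1/(N-1)$. For KG-SSR, the leading term in~\eqref{eq:value} is thus positive on average as soon as $N\ge5$. Theorem~\ref{thm:stall} shows that this does not protect the rule. For any $N$, the mean can happen to single out one group, and Lemma~\ref{lem:network} then drives the design away from balance.

\subsection{Repairing KG-SSR}
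The $\varepsilon$-greedy exploration used in~\cite{source} prevents stalling, and our results show that KG-SSR needs some such change to be consistent. An alternative is to keep the updates~\eqref{eq:fast} and maximise $\E(\|\mu'\|^2/V')$, where KG-SSR minimises $\E(V'/\|\mu'\|^2)$. This is $\KG_2$. PSR can still be reported as before. By Theorem~\ref{thm:learn}(iii), for $\theta^*\ne0$ the new rule has the same limiting allocation as the successful runs of KG-SSR.

For $\theta^*\ne0$, the repaired rule satisfies the information limit in Assumption~5c of~\cite{source}. It need not satisfy the positive frequency condition in their Assumption~5b. For example, take $\theta^*=(D,0,-D)$ with $D$ so large that $4J_{13}<J_{12}=J_{23}$. Since $x_{13}=x_{12}+x_{23}$, equation~\eqref{eq:late} shows that the outer pair is eventually never selected.

\subsection{Limitations}
Theorem~\ref{thm:stall} concerns infinite runs. Its constants $M$ and $r$ come from a compactness argument and may be extreme for large $N$. It does not estimate the frequency of stalls at ordinary assessment budgets, and it does not contradict the simulations in~\cite{source}. We report no simulations of our own.

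We have not treated the half-$t$ hyperprior used in the implementation of~\cite{source}, or Monte Carlo error in the posterior moments. For the exact look-ahead, we have proved only the negative half of the threshold. Powers $p<-2$ are not covered by Theorem~\ref{thm:stall}.

\section{Conclusions}\label{sec:concl}
A rule that maximises expected reliability can permanently avoid informative comparisons. For KG-SSR this happens with probability tending to one as the signal weakens, for every number of items from three upwards. All the utilities $U_p$ order posteriors in the same way, but their expectations lead to different long-run behaviour. For the fast look-ahead and $p\ge-2$, the boundary is $p=1$, which corresponds to maximising the expected ratio of spread to error.

\end{document}
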